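# A Hybrid BFGS Conjugate Gradient Method with Strong Wolfe Steps Has Optimal $O(\varepsilon^{-2})$ Complexity for Nonconvex Functions with Lipschitz Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract** The hybrid methods *MLSCD*, *MMDL* and *H-BFGS-CG*1 of Stanimirović, Ivanov, Djordjević and Brajević are reconsidered. The convergence theorem for *H-BFGS-CG*1 requires uniform convexity and a hypothesis that keeps the BFGS matrices bounded. We remove both. If the objective is bounded below and has a Lipschitz gradient, the method with strong Wolfe steps finds a gradient of norm at most $\varepsilon$ in $O(\varepsilon^{-2})$ iterations, without restarts or changes to the update. The bound does not depend on the dimension, and its order in $\varepsilon$ is optimal. It also holds with backtracking, if the objective is convex or a restart test is added. For $C^1$ objectives with a bounded level set, we prove $\liminf\|g_k\|=0$ for a scheme containing all three methods, under two explicit conditions that *MLSCD* always satisfies. Counterexamples show that neither condition can be omitted.

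**Keywords** Global convergence · Worst-case complexity · Line search · Conjugate gradient methods · Quasi-Newton methods

**Mathematics Subject Classification** 90C30 · 90C53

## 1 Introduction

This paper concerns hybrids of conjugate gradient (*CG*) and quasi-Newton methods for unconstrained minimization. The Broyden–Fletcher–Goldfarb–Shanno (*BFGS*) method with Wolfe steps converges on smooth convex functions [2,3], and Ding et al. [4] recently proved an $O(\varepsilon^{-2})$ bound in that case. Without convexity it can fail [5,6], for every choice of the strong Wolfe constants [7]. The usual remedy is to skip or alter updates, as in [8]. For *CG* methods on nonconvex functions, the classical theory gives $\liminf\|g_k\|=0$ [9,10], and complexity bounds have been obtained by adding restart tests [11,12].

Following the *BFGS-CG* method of Ibrahim et al. [13], Stanimirović et al. [1] introduced three hybrids with a backtracking line search. For *MLSCD* and *MMDL*, their Theorems 3.2 and 4.1 state that $\liminf\|g_k\|=0$ when the gradient is Lipschitz and the level set is bounded. For *H-BFGS-CG*1, their Theorem 5.2 gives $g_k\to0$ on uniformly convex functions. It also assumes a summability property of the iterates, which makes the *BFGS* matrices and their inverses bounded. No rate is given.

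We improve these results in three ways.

1. One convergence theorem covers all three methods on $C^1$ functions with a bounded level set, under one condition on the *CG* parameter and one on the secant pairs. It contains [1, Theorem 3.2], without the Lipschitz hypothesis.
2. Neither condition can be omitted. With backtracking, both *H-BFGS-CG*1 and *MMDL* can converge to a nonstationary point. In particular, [1, Theorem 4.1] needs an additional hypothesis.
3. With strong Wolfe steps, *H-BFGS-CG*1 has complexity $O(\varepsilon^{-2})$ on every function that is bounded below and has a Lipschitz gradient. This is our main result, and its order matches the lower bound in [14]. With the original backtracking, the same proof removes the summability hypothesis from [1, Theorem 5.2] and gives a linear rate.

The third result rests on an interaction between the two parts of the direction. The rank-one term added by the *BFGS* update controls the *CG* term, and a determinant controls the update in turn. We know of no earlier nonconvex bound of this order for a line search method that uses the unmodified *BFGS* update together with an unrestarted *CG* term. As in [1], the gradient is multiplied by the *BFGS* matrix and not by its inverse, so our results make no claim about the classical *BFGS* method.

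Section 2 recalls the line searches and the parameters. Global convergence is proved in Sect. 3, and the counterexamples are given in Sect. 4. Section 5 contains the complexity analysis, and Sect. 6 concludes.

## 2 Preliminaries

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable with gradient $g$. The problem

$$\min f(x),\quad x\in\mathbb R^n,\tag{1}$$

is treated by iterations

$$x_{k+1}=x_k+t_kd_k,\quad k=0,1,\dots\tag{2}$$

Write $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and

$$q_k=-g_k^Td_k,\qquad \delta_k=t_kq_k=-g_k^Ts_k,\qquad \chi_k=\frac{s_k^Ty_k}{\delta_k}=\frac{d_k^Ty_k}{q_k}.\tag{3}$$

We assume $g_k\ne0$ for all $k$, since otherwise a stationary point has been found. Let $S=\{x: f(x)\le f(x_0)\}$ and $\Delta=f(x_0)-\inf f$. The norm is Euclidean, and $\|v\|_A=(v^TAv)^{1/2}$.

Fix $0<\sigma<1/2$, $0<\gamma<1$, $0<c_1<1-\sigma$ and $c_2\ge1$. Every step size satisfies the Armijo condition

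$$f(x_k+td_k)\le f(x_k)-\sigma tq_k.\tag{4}$$

We use three line searches.

- *Backtracking:* $t_k$ is the largest of $1,\gamma,\gamma^2,\dots$ that satisfies (4).
- *Wolfe:* $t_k$ satisfies (4) and $\chi_k\ge c_1$.
- *Two-sided Wolfe:* $t_k$ satisfies (4) and $c_1\le\chi_k\le c_2$.

The strong Wolfe condition $|g_{k+1}^Td_k|\le\sigma'q_k$, with $\sigma<\sigma'<1$, is the two-sided case $c_1=1-\sigma'$, $c_2=1+\sigma'$. Summing (4) gives

$$\sum_{k\ge0}\delta_k\le\Delta/\sigma.\tag{5}$$

The first *CG* parameter used in [1] is

$$\beta_{k+1}^{LSCD}=\frac{\max\{0,\min\{g_{k+1}^Ty_k,\|g_{k+1}\|^2\}\}}{q_k}.\tag{6}$$

The second is defined for $\mu>1$ and $\chi_k\neq0$. Its Dai–Liao term $-t_kg_{k+1}^Ts_k/(d_k^Ty_k)$ equals $t_k^2(1-\chi_k)/\chi_k$, so it can be written as

$$\beta_{k+1}^{MMDL}=\max\left\{0,\ \frac{\|g_{k+1}\|^2(1-|\cos\phi_k|)}{\mu|g_{k+1}^Td_k|+\max\{d_k^Ty_k,q_k\}}+t_k^2\,\frac{1-\chi_k}{\chi_k}\right\},\tag{7}$$

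where $\phi_k$ is the angle between $g_k$ and $g_{k+1}$.

For $B_k\succ0$ and $s_k^Ty_k>0$, the *BFGS* update is

$$B_{k+1}=C_k+z_kz_k^T,\qquad C_k=B_k-\frac{B_kd_kd_k^TB_k}{d_k^TB_kd_k},\qquad z_k=\frac{y_k}{\sqrt{s_k^Ty_k}}.\tag{8}$$

Here $0\preceq C_k\preceq B_k$, $C_kd_k=0$ and $B_{k+1}\succ0$. Finally, put

$$M_k=I+B_k,\qquad P_k=I-g_kg_k^T/\|g_k\|^2.$$

## 3 A General Hybrid Method

The following scheme contains the three methods of [1].

**Algorithm 1** General hybrid method.

**Require:** A point $x_0$, a line search, and $B_0\in\{0,I\}$.

1. Set $k=0$ and $d_0=-g_0$.
2. Find $t_k$ by the line search and compute $x_{k+1}$ by (2).
3. Either set $B_{k+1}=B_0$, or update by (8). An update is allowed only if $B_0=I$ and $s_k^Ty_k>0$.
4. Choose $\beta_{k+1}$ and set
$$d_{k+1}=-M_{k+1}g_{k+1}+\beta_{k+1}P_{k+1}d_k.\tag{9}$$
5. Increase $k$ by one and return to Step 2.

With $B_0=0$, the parameters (6) and (7) give *MLSCD* and *MMDL*. The former coincides with the *NH*1 direction of Zhang and Zhou [10]. With $B_0=I$, an update at every iteration, and the parameter (6), we get *H-BFGS-CG*1. Since $P_kg_k=0$,

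$$q_0=\|g_0\|^2,\qquad q_k=g_k^TM_kg_k\ge\|g_k\|^2\quad(k\ge1).\tag{10}$$

### 3.1 Convergence of the General Hybrid Method

**Assumption 3.1** *The function $f$ is continuously differentiable and $S$ is bounded.*

**Theorem 3.1** *Let Assumption 3.1 hold, and let Algorithm 1 use backtracking or Wolfe steps. Suppose that there are $\Lambda\ge0$ and nonnegative numbers $\eta_k\to0$ such that*

$$0\le\beta_{k+1}q_k\le\|g_{k+1}\|\min\{\|g_{k+1}\|,\|y_k\|\}+\eta_k\tag{11}$$

*for all $k$, and*

$$\frac{\|y_k\|^2}{s_k^Ty_k}\le\Lambda+\eta_k\frac{\|s_k\|^2}{\delta_k^2}\tag{12}$$

*whenever an update is made. Then $\liminf_{k\to\infty}\|g_k\|=0$.*

The trace estimate in Step 2 below follows Powell [2]. Step 4 adapts an idea of Gilbert and Nocedal [9]: many long steps in nearly one direction must leave a bounded set.

*Proof* Suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$. Put

$$v_k=d_k/q_k,\qquad u_k=\|v_k\|^2,\qquad U_N=\sum_{k=0}^Nu_k.$$

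Then $s_k=\delta_kv_k$ and $g_k^Tv_k=-1$. Also $\delta_k\to0$ by (5).

*Step 1: $u_k\to\infty$.* We have $t_k\le\delta_k/\varepsilon^2\to0$. With backtracking, the trial $t_k/\gamma$ is therefore rejected for large $k$. The mean value theorem gives a point $\xi_k$ with

$$\|\xi_k-x_k\|\le\|s_k\|/\gamma,\qquad (g(\xi_k)-g_k)^Tv_k>1-\sigma>c_1.$$

With Wolfe steps, the point $\xi_k=x_{k+1}$ satisfies the first bound and $(g(\xi_k)-g_k)^Tv_k\ge c_1$. If $v_k$ were bounded along a subsequence, then $\xi_k-x_k\to0$ along it. This contradicts the uniform continuity of $g$ on a compact neighborhood of $S$. Hence $u_k\to\infty$, and so $N=o(U_N)$.

*Step 2: a trace estimate.* Let $R_k=v_k^TB_kv_k/u_k$. Then $R_k\le\operatorname{tr}B_k$, and for $B_k\succ0$ also $R_k\le\|B_kd_k\|^2/(d_k^TB_kd_k)$. By (12), either choice in Step 3 of the algorithm gives

$$\operatorname{tr}B_{k+1}\le\operatorname{tr}B_k-R_k+n+\Lambda+\eta_ku_k.$$

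The traces are nonnegative, so summation yields

$$\sum_{k=0}^N(1+R_k)=o(U_N).\tag{13}$$

*Step 3: the vectors $v_k$ change slowly on average.* For $k\ge1$, (9) reads

$$v_k+p_k=\theta_kP_kv_{k-1},\qquad p_k=\frac{M_kg_k}{q_k},\quad\theta_k=\frac{\beta_kq_{k-1}}{q_k}.\tag{14}$$

By (10) and (11),

$$0\le\theta_k\le\min\{1,\|y_{k-1}\|/\varepsilon\}+\eta_{k-1}/\varepsilon^2.\tag{15}$$

Let $\bar\theta_k=\min\{\theta_k,1\}$, so that $\theta_k-\bar\theta_k\to0$. Define

$$E_k=\|p_k\|^2+u_{k-1}-\bar\theta_k^2\|P_kv_{k-1}\|^2\ge0.$$

Taking squared norms in (14), we find

$$E_k\le u_{k-1}-u_k+2|p_k^Tv_k|+(\theta_k^2-\bar\theta_k^2)u_{k-1}.$$

The Cauchy–Schwarz inequality for $M_k$ gives

$$|p_k^Tv_k|\le\frac{\|v_k\|_{M_k}}{\sqrt{q_k}}\le\frac{\sqrt{u_k(1+R_k)}}{\varepsilon}.$$

We sum over $k$ and apply the Cauchy–Schwarz inequality and (13). The result is

$$u_N+\sum_{k=1}^NE_k=o(U_N).\tag{16}$$

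Since $P_k$ is an orthogonal projector and $0\le\bar\theta_k\le1$,

$$\|v_{k-1}-\bar\theta_kP_kv_{k-1}\|^2=u_{k-1}-(2\bar\theta_k-\bar\theta_k^2)\|P_kv_{k-1}\|^2\le E_k-\|p_k\|^2.$$

Thus (14) implies $\|v_k-v_{k-1}\|^2\le3E_k+3(\theta_k-\bar\theta_k)^2u_{k-1}$. With $F_k=E_k+\|v_k-v_{k-1}\|^2$, we obtain

$$\sum_{k=1}^NF_k=o(U_N).\tag{17}$$

*Step 4: the iterates leave $S$.* By uniform continuity on $S$, there is $\ell>0$ such that $\|y_k\|\ge\varepsilon/4$ implies $\|s_k\|\ge\ell$. Fix an integer $J>2\operatorname{diam}(S)/\ell$.

By (16), $u_N=o(U_N)$, so $U_{N+J}/U_N\to1$. Then (17) gives

$$\sum_{k=0}^N\sum_{j=1}^JF_{k+j}=o(U_N).$$

As $U_N\to\infty$, there are arbitrarily large $k$ with

$$\sum_{j=1}^JF_{k+j}\le\frac{u_k}{16J}.\tag{18}$$

Choose such a $k$ with $\eta_i\le\varepsilon^2/4$ for all $i\ge k$.

By (18), $\|v_{k+j}-v_k\|\le\|v_k\|/4$ for $0\le j\le J$. Hence $u_{k+j}\ge9u_k/16$, and the angle between $s_{k+j}$ and $v_k$ has cosine at least $1/2$.

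If $\theta_{k+j}\le1/2$ for some $1\le j\le J$, then $E_{k+j}\ge\frac34u_{k+j-1}\ge\frac{27}{64}u_k$, contrary to (18). So (15) gives $\|y_{k+j-1}\|\ge\varepsilon/4$, and therefore $\|s_{k+j-1}\|\ge\ell$, for $1\le j\le J$. Projecting these steps onto $v_k$ yields

$$\|x_{k+J}-x_k\|\ge J\ell/2>\operatorname{diam}S,$$

which is impossible. □

**Corollary 3.1** *Under Assumption 3.1, $\liminf\|g_k\|=0$ for each of the following methods:*

(a) *MLSCD with backtracking or Wolfe steps;*

(b) *MMDL with Wolfe steps, or with backtracking if $\chi_k\ne0$ for all $k$ and $t_k^2\max\{0,(1-\chi_k)/\chi_k\}\to0$;*

(c) *H-BFGS-CG1 with Wolfe steps, if $g$ is Lipschitz on $S$;*

(d) *H-BFGS-CG1 with backtracking, if $g$ is Lipschitz on $S$, $s_k^Ty_k>0$ for all $k$, and $\delta_k^2/(s_k^Ty_k)\to0$.*

*Proof* The parameter (6) satisfies (11) with $\eta_k=0$. This proves (a).

The denominator of the first fraction in (7) is at least $q_k$. Moreover,

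$$\|g_{k+1}\|(1-|\cos\phi_k|)\le\|g_{k+1}\|\sin\phi_k\le\min\{\|g_{k+1}\|,\|y_k\|\}.$$

So (7) satisfies (11) with $\eta_k=\|g_k\|^2t_k^2\max\{0,(1-\chi_k)/\chi_k\}$. The gradients are bounded, which settles (b) for backtracking. With Wolfe steps, $\liminf\|g_k\|>0$ would give $t_k\to0$ and hence $\eta_k\to0$, contradicting the theorem.

In (c) and (d), let $L$ be the Lipschitz constant. Then (12) holds with $\Lambda=0$ and $\eta_k=L^2\delta_k^2/(s_k^Ty_k)$. With Wolfe steps, $\eta_k\le L^2\delta_k/c_1\to0$. □

## 4 Failure of the H-BFGS-CG1 and MMDL Methods with Backtracking

As in [5,6], we prescribe the iterates first and construct the objective afterwards. The parameters $\sigma$, $\gamma$ and $\mu$ are arbitrary in their stated ranges.

**Lemma 4.1** *Let $s_k,g_k\in\mathbb R^n$ and $\ell_k=\|s_k\|>0$ satisfy*

$$\ell_{k+1}\le\tfrac{1-\gamma}{10}\ell_k,\qquad\|g_{k+1}-g_k\|=O(\ell_k),\qquad0<-g_k^Ts_k=O(\ell_k^2).$$

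*Put $x_k=-\sum_{j\ge k}s_j$. There is a coercive function $f$ with globally Lipschitz gradient such that, for all $k$, $\nabla f(x_k)=g_k$ and*

$$f(x_{k+1})\le f(x_k)+g_k^Ts_k,\qquad f(x_k+\tau s_k)>f(x_k)\quad\text{for }\tau\ge1/\gamma.\tag{19}$$

*In particular, if $s_k=t_kd_k$ with $t_k\in\{1,\gamma,\gamma^2,\dots\}$, then backtracking returns $t_k$.*

*Proof* Let $r_k=\|x_k\|$. Then $\frac89\ell_k\le r_k\le\frac{10}9\ell_k$ and $r_{k+1}\le(1-\gamma)r_k/8$. The limit $g_\infty=\lim g_k$ exists, and for some $c>0$,

$$\|g_k-g_\infty\|\le cr_k,\qquad|g_k^Ts_k|\le cr_k^2,\qquad|g_\infty^Ts_k|\le cr_k^2.$$

The closed balls $D_k$ with centers $x_k$ and radii $r_k/10$ are disjoint. Take a smooth $\psi:\mathbb R^n\to[0,1]$ that equals 1 near 0 and has compact support in the open unit ball. Put $\psi_k(x)=\psi(10(x-x_k)/r_k)$. Choose

$$a=\frac{16c}{(1-\gamma)^2},\qquad A>\frac{4(a+c)}{(1-\gamma)^2},$$

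and define $f(x)=g_\infty^Tx+h(x)$, where

$$h(x)=\sum_k\psi_k(x)\big[ar_k^2+(g_k-g_\infty)^T(x-x_k)\big]+\Big(1-\sum_k\psi_k(x)\Big)A\|x\|^2.$$

On $D_k$ the bracket is at least $0.9ar_k^2$, and $\|x\|\le1.1r_k$. Hence $h(x)\ge a\|x\|^2/2$ everywhere, and $f$ is coercive.

Away from 0, the function $h$ is smooth, with $h=O(\|x\|^2)$, $\nabla h=O(\|x\|)$ and bounded Hessian. Thus $\nabla f$ exists everywhere and is Lipschitz. By construction, $\nabla f(x_k)=g_k$ and $h(x_k)=ar_k^2$. The first inequality in (19) follows from

$$f(x_{k+1})-f(x_k)-g_k^Ts_k\le2cr_k^2-a(r_k^2-r_{k+1}^2)\le0.$$

For the second, let $p=x_k+\tau s_k=\tau x_{k+1}-(\tau-1)x_k$. It suffices to prove $h(p)>(a+c\tau)r_k^2$. Since $\tau-1\ge(1-\gamma)\tau$, we have

$$\|p\|\ge(1-\gamma)\tau r_k/2.$$

If $p$ lies in none of the balls, then $h(p)=A\|p\|^2$, and the choice of $A$ gives the claim. Suppose that $p\in D_j$. The bounds $\|p\|\ge4r_{k+1}$ and $\|p-x_k\|\ge0.9r_k$ exclude $j\ge k$. So $j<k$ and $\|p\|\ge7r_k$. Therefore

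$$h(p)\ge\tfrac a4\|p\|^2+\tfrac a4\|p\|^2>ar_k^2+c\tau r_k^2.\qquad\square$$

In both examples, put $\alpha=\gamma(1-\gamma)/10$.

### 4.1 The H-BFGS-CG1 Method

**Theorem 4.1** *For every $\eta>0$ there are a coercive $f:\mathbb R^3\to\mathbb R$ with Lipschitz gradient and a starting point for which H-BFGS-CG1 with backtracking converges to a nonstationary point. Along this run, $s_k^Ty_k>0$, $\delta_k^2/(s_k^Ty_k)\le\eta$, and (12) holds with $\Lambda=0$ and $\eta_k\equiv\eta$.*

*Proof* Choose $0<e\le\gamma/40$ such that $\ell_0=e^2/2$ is a power of $\gamma$, and put $e_k=e\alpha^k$. Take $\|g_0\|=1$ and $t_0=\ell_0$. We construct powers $t_k$ of $\gamma$ and vectors $y_k$ such that

$$\gamma\ell_0\alpha^k<\ell_k=\|s_k\|\le\ell_0\alpha^k,\tag{20}$$

$$\|y_k\|=e_k,\qquad g_k^Ty_k=-2e_k^2,\qquad s_k^Ty_k=e_k^4,\tag{21}$$

$$\|C_k\|\le\prod_{j<k}(1-9e_j^2)^{-1}\le2.\tag{22}$$

Here $g_{k+1}=g_k+y_k$, and the matrices and directions are given by (6), (8) and (9).

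For $k=0$, the first two equations in (21) are solvable because $2e<1$. They imply the third, since $s_0=-\ell_0g_0$. The matrix $C_0$ is an orthogonal projector, so (22) holds.

Assume (20)–(22) up to index $k$. Then $\|g_{k+1}\|^2=1-3\sum_{j\le k}e_j^2\in[\frac14,1]$ and $g_{k+1}^Ty_k=-e_k^2$. It follows that $\beta_{k+1}^{LSCD}=0$, $z_k^Tg_{k+1}=-1$ and $\|z_k\|=1/e_k$. Hence

$$d_{k+1}=z_k-(I+C_k)g_{k+1},$$

and consequently

$$\|d_{k+1}-z_k\|\le3,\qquad\|d_{k+1}\|\ge\frac1{2e_k},\qquad q_{k+1}\le4.\tag{23}$$

Choose $t_{k+1}\le1$ to satisfy (20).

By (23), the unit vectors along $g_{k+1}$ and $s_{k+1}$ have inner product of modulus at most $16e_k<1/2$. Equations (21) ask for a unit vector $y_{k+1}/e_{k+1}$ with prescribed inner products against these two vectors. The prescribed values have moduli at most $4e$ and $2e/\gamma$, so both are at most $1/10$. The solution in the plane of the two vectors has norm less than 1. Adding a normal component makes it a unit vector, which gives (21).

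For (22), take any $v$ and put $v'=v-d_{k+1}z_k^Tv/(z_k^Td_{k+1})$. Since $C_{k+1}d_{k+1}=0$ and $z_k^Tv'=0$,

$$v^TC_{k+1}v=v'^TC_{k+1}v'\le v'^TB_{k+1}v'=v'^TC_kv'.$$

The oblique projector $v\mapsto v'$ has norm $1/\cos\varphi$, where $\varphi$ is the angle between $d_{k+1}$ and $z_k$. By (23), $\sin\varphi\le3e_k$. This completes the induction.

Now $\|y_k\|=O(\ell_k)$ and $\delta_{k+1}\le8e_k\ell_{k+1}=O(\ell_{k+1}^2)$. Lemma 4.1 gives an objective on which the method generates this sequence. It satisfies $x_k\to0$ and $\|\nabla f(0)\|\ge1/2$.

By (20) and (21), the quantities

$$\frac{\delta_k^2}{s_k^Ty_k}\qquad\text{and}\qquad\frac{\|y_k\|^2\delta_k^2}{(s_k^Ty_k)\|s_k\|^2}$$

are bounded. Replace $f(x)$ by $\lambda^2f(x/\lambda)$ and $x_0$ by $\lambda x_0$. This multiplies $x_k$, $g_k$ and $d_k$ by $\lambda$ and leaves $t_k$, $\beta_k$ and $B_k$ unchanged. Both quantities are multiplied by $\lambda^2$, so they are at most $\eta$ for small $\lambda>0$. □

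Thus the null sequences in (12) and in Corollary 3.1(d) cannot be replaced by any fixed positive constant.

### 4.2 The MMDL Method

**Theorem 4.2** *There are a coercive $f:\mathbb R^2\to\mathbb R$ with Lipschitz gradient and a starting point for which MMDL with backtracking has $s_k^Ty_k>0$ for all $k$ and converges to a nonstationary point.*

*Proof* Take $\|g_0\|=1$ and $w\perp g_0$ with $\|w\|=1/4$. We maintain two properties: $\|d_k\|\ge\alpha^{-k}$, and $d_k$ is not parallel to $g_k$ for $k\ge1$.

Given $d_k$, choose a power $t_k\le1$ of $\gamma$ with $\gamma\alpha^k<\ell_k=\|s_k\|\le\alpha^k$. For a number $0<\zeta_k\le1/8$, set

$$y_0=w+\zeta_0s_0,\qquad y_k=\zeta_ks_k\quad(k\ge1).$$

Then $\sum\|y_k\|<1/2$, so $1/2\le\|g_k\|\le3/2$.

As $\zeta_k\downarrow0$, we have $\chi_k=\zeta_k\ell_k^2/\delta_k\downarrow0$, and (7) gives $\beta_{k+1}^{MMDL}\to\infty$. At the same time $P_{k+1}d_k$ has a nonzero limit, because the limit of $g_{k+1}$ is not parallel to $d_k$. A sufficiently small $\zeta_k$ therefore preserves both properties.

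Finally, $\|y_k\|=O(\ell_k)$ and $\delta_k=\ell_k\|g_k\|^2/\|d_k\|=O(\ell_k^2)$. Lemma 4.1 applies. □

The proof of [1, Theorem 4.1] treats the Dai–Liao term as nonpositive, whereas it is positive when $0<\chi_k<1$. Corollary 3.1(b) is a corrected statement.

## 5 Complexity of the H-BFGS-CG1 Method

**Assumption 5.1** *The function $f$ is continuously differentiable and bounded below, and $g$ is $L$-Lipschitz on $S$.*

The set $S$ may now be unbounded. A *restart* means starting the method afresh at $x_{k+1}$, with $B_{k+1}=I$ and $d_{k+1}=-g_{k+1}$. We consider *H-BFGS-CG*1 in three settings.

- **(W)** Two-sided Wolfe steps, for example strong Wolfe steps. There are no restarts.
- **(R)** Backtracking, with a restart exactly when $\chi_k\notin[c_1,c_2]$.
- **(C)** Backtracking, for an objective of one of the two convex types below. There is a restart only if $y_k=0$, in which case (8) is undefined.

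In the first convex type, $f$ is convex and $g$ is $L$-Lipschitz on $\mathbb R^n$. The second is the uniformly convex type of [1]: $f\in C^2$, $S$ is convex, and $mI\preceq\nabla^2f\preceq m'I$ on $S$ with $m>0$. For this type we take $L=m'^2/m$.

Both types satisfy

$$\|y_k\|^2\le Ls_k^Ty_k,\qquad\|y_k\|^2\le2L\big(f(x_{k+1})-f(x_k)-g_k^Ts_k\big)\le2L\delta_k.\tag{24}$$

For the first type, these are the standard inequalities of [15, Theorem 2.1.5]. For the second, $y_k$ is an averaged Hessian applied to $s_k$. So $\|y_k\|^2\le m's_k^Ty_k$ and $\|y_k\|\le m'\|s_k\|$, while the expression in parentheses is at least $m\|s_k\|^2/2$.

### 5.1 A Determinant Inequality

Put

$$a_k=\|d_k\|^2/q_k,\qquad\tau_k=t_ka_k,\qquad\Phi_k=a_k\det(I+C_k).$$

By (10) and the Cauchy–Schwarz inequality, $a_k\ge q_k/\|g_k\|^2\ge1$. Define

$$\tau_*=\min\left\{1,\frac{c_1}L,\frac{2\gamma(1-\sigma)}L\right\},$$

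$$K=\max\left\{2(1+4c_2)^2\Big(c_2+\frac{L^2}{c_1}+\frac1{\tau_*}\Big),\ (1+L)\Big(2L+\frac1{\tau_*}\Big)\right\}.$$

The constant $K$ does not depend on $n$. For fixed line search parameters, $K=O((1+L)^2)$.

**Lemma 5.1** *Under Assumption 5.1, $\tau_k\ge\tau_*$ in each of the three settings.*

*Proof* For Wolfe steps, $c_1q_k\le d_k^Ty_k\le L\tau_kq_k$. For backtracking with $t_k=1$, we have $\tau_k=a_k\ge1$.

Otherwise let $\bar t\in(0,t_k/\gamma]$ be the infimum of the positive $t$ that violate (4). Then (4) holds on $[0,\bar t]$, with equality at $\bar t$. The corresponding segment lies in $S$, so

$$-\sigma\bar tq_k\le-\bar tq_k+\tfrac12L\bar t^2\|d_k\|^2.$$

Hence $\bar ta_k\ge2(1-\sigma)/L$. □

The next lemma is the central estimate. It shows that every short step reduces $\Phi_k$ in proportion to the step size.

**Lemma 5.2** *Under Assumption 5.1, in each of the three settings, if iteration $k$ does not end with a restart, then*

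$$\Phi_{k+1}\le Kt_k\Phi_k.\tag{25}$$

*Proof* Write $g,d,q,B,M,\beta$ for the quantities with index $k+1$, and put $z=z_k$. Then

$$d=-Mg+w,\qquad w=\beta P_{k+1}d_k,\qquad g^Tw=0,$$

and (6) gives

$$0\le\beta q_k\le\min\{|g^Ty_k|,\|g\|^2\}.\tag{26}$$

By the determinant formula for a rank-one change and the identity $B-BM^{-1}B=BM^{-1}$,

$$\kappa:=\frac{\det M}{\det(I+C_k)}=1+z^T(I+C_k)^{-1}z\le1+\|z\|^2,$$

$$\rho:=\frac{\det(I+C_{k+1})}{\det M}=\frac{d^TBM^{-1}d}{d^TBd}\le1.$$

Thus (25) is equivalent to

$$\rho\,\kappa\,a_{k+1}\le K\tau_k.\tag{27}$$

*Settings (W) and (R).* Here $c_1\le\chi_k\le c_2$. We first bound $w$ in the Euclidean norm. The Sherman–Morrison formula gives $M^{-1}z=\kappa^{-1}(I+C_k)^{-1}z$. Since $C_k\succeq0$, we have $\|M^{-1}z\|^2\le(\kappa-1)/\kappa^2\le1/\kappa$. Therefore

$$(z^Tg)^2=\big((M^{-1}z)^TMg\big)^2\le\|Mg\|^2/\kappa.$$

Using (26) and $s_k^Ty_k=\chi_kt_kq_k$, we obtain

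$$\|w\|^2\le\frac{(g^Ty_k)^2\|d_k\|^2}{q_k^2}=\chi_k\tau_k(z^Tg)^2\le\frac{c_2\tau_k}{\kappa}\|Mg\|^2.$$

With $b=\|Mg\|^2/q$, it follows that

$$\kappa a_{k+1}\le2b(\kappa+c_2\tau_k).\tag{28}$$

Next we bound $w$ in the norm defined by $B$. Since $C_kd_k=0$, we have $\|d_k\|_B=|z^Td_k|=\chi_kq_k/\sqrt{s_k^Ty_k}$. The two bounds in (26) give, respectively,

$$\beta\|d_k\|_B\le\chi_k|z^Tg|\le c_2\|g\|_B,\qquad\frac{\beta|g^Td_k|}{\|g\|^2}\le|\chi_k-1|\le c_2.$$

Hence $\|w\|_B\le2c_2\|g\|_B$.

The matrices $B$ and $M$ commute, and $BM^{-1}\preceq B\preceq BM$. Also $\sqrt\rho\,\|d\|_B=\|d\|_{BM^{-1}}$. Two applications of the triangle inequality yield

$$\sqrt\rho\,\|Mg\|_B\le\|d\|_{BM^{-1}}+\|w\|_B\le\|g\|_{BM}+2\|w\|_B\le(1+4c_2)\|g\|_{BM}.$$

Put $m_j=g^TM^jg$. The Cauchy–Schwarz inequality $m_2^2\le m_1m_3$ gives

$$\frac{\|Mg\|_B^2}{\|g\|_{BM}^2}=\frac{m_3-m_2}{m_2-m_1}\ge\frac{m_2}{m_1}=b.$$

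Consequently,

$$\rho b\le(1+4c_2)^2.\tag{29}$$

Finally, $\|z\|^2\le L^2t_k^2\|d_k\|^2/(c_1t_kq_k)=L^2\tau_k/c_1$. Lemma 5.1 then gives $\kappa\le\tau_k(1/\tau_*+L^2/c_1)$. Together with (28) and (29), this proves (27).

*Setting (C).* Put $\nu_j=d^TM^jd$. Since $\nu_0^2\le\nu_{-1}\nu_1$,

$$\rho=\frac{\nu_0-\nu_{-1}}{\nu_1-\nu_0}\le\frac{\nu_{-1}}{\nu_0}.$$

Because $g^Tw=0$, we have $\nu_{-1}=q+w^TM^{-1}w\le q+\|w\|^2$. Using (26), $q\ge\|g\|^2$ and (24), we get

$$\rho a_{k+1}\le1+\frac{\|w\|^2}q\le1+\frac{\|y_k\|^2\|d_k\|^2}{q_k^2}\le1+2L\tau_k.$$

Moreover, $\kappa\le1+L$ by (24). Lemma 5.1 again gives (27). □

### 5.2 Convergence Rates

**Theorem 5.1** *Let Assumption 5.1 hold. In each of the settings (W), (R) and (C), and for every $N\ge1$,*

$$\prod_{k=0}^{N-1}t_k\ge(2K)^{-N}\tag{30}$$

*and*

$$\min_{k<N}\|g_k\|^2\le\Big(\prod_{k=0}^{N-1}\|g_k\|^2\Big)^{1/N}\le\frac{2K\Delta}{\sigma N}.\tag{31}$$

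*In particular, $\|g_k\|\le\varepsilon$ for some $k<\lceil2K\Delta/(\sigma\varepsilon^2)\rceil$.*

*Proof* Split the indices $0,\dots,N-1$ into blocks at the restarts, and let $i,\dots,j$ be one block. We have $B_i=I$ and $d_i=-g_i$, so $\Phi_i=2^{n-1}$.

The matrix $C_j$ arises from $I$ by adding positive semidefinite matrices and subtracting $j-i+1$ matrices of rank one. It is positive semidefinite and has at most $j-i+1$ eigenvalues below 1. Hence

$$\Phi_j\ge a_j2^{\,n-(j-i+1)}.$$

Lemma 5.2 now gives $a_j\le\prod_{k=i}^{j-1}(2Kt_k)$. By Lemma 5.1 and $K\tau_*\ge1$,

$$1\le2Kt_ja_j\le\prod_{k=i}^j(2Kt_k).$$

Multiplying over the blocks proves (30).

By (5), (10) and the arithmetic–geometric mean inequality,

$$\frac\Delta{\sigma N}\ge\frac1N\sum_{k<N}t_k\|g_k\|^2\ge\frac1{2K}\Big(\prod_{k<N}\|g_k\|^2\Big)^{1/N}.\qquad\square$$

The passage from a product bound to rates, here and in the next corollary, is the one used for convex *BFGS* in [4].

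**Corollary 5.1** *Under the hypotheses of Theorem 5.1, put $\Delta_k=f(x_k)-\inf f$.*

(a) *In (R) and (C), the first $N$ line searches use at most $N\big(1+\log(2K)/\log(1/\gamma)\big)$ trial points.*

(b) *If $\|g(x)\|^2\ge2m(f(x)-\inf f)$ on $S$ for some $m>0$, then $\Delta_N\le\Delta\exp(-\sigma mN/K)$.*

(c) *If $f$ is convex and $D=\operatorname{diam}S<\infty$, then $\Delta_N\le2KD^2/(\sigma N)$.*

*In (b) and (c), $\lim\|g_k\|=0$.*

*Proof* Iteration $k$ uses $1+\log(1/t_k)/\log(1/\gamma)$ trial points, so (a) follows from (30).

By (30), $\sum_{k<N}t_k\ge N/(2K)$. By (4) and (10), $\Delta_{k+1}\le\Delta_k-\sigma t_k\|g_k\|^2$. In (b), this gives $\Delta_{k+1}\le\Delta_k\exp(-2\sigma mt_k)$, and we multiply over $k$. In (c), convexity gives $\Delta_k\le D\|g_k\|$. Hence $1/\Delta_{k+1}\ge1/\Delta_k+\sigma t_k/D^2$, and we sum over $k$.

The argument of Lemma 5.1, applied to the direction $-g_k$, shows that the step $2(1-\sigma)/L$ satisfies the Armijo condition. Thus $\|g_k\|^2\le L\Delta_k/(2\sigma(1-\sigma))$, which proves the last claim. □

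The uniformly convex objectives of [1] satisfy the hypothesis of (b). So the conclusion of [1, Theorem 5.2] holds for the original algorithm, with a linear rate and with no assumption on the iterates or the matrices.

**Remark 5.1** The order $\varepsilon^{-2}$ cannot be improved in a dimension-free bound under Assumption 5.1. Carmon et al. [14, Theorem 1] prove the following for an absolute constant $c>0$. Given $L,\Delta,\varepsilon>0$, there is a function with $L$-Lipschitz gradient and $f(0)-\inf f\le\Delta$, in a sufficiently high dimension, on which every sequence with $x_0=0$ and $x_k\in\operatorname{span}\{g_0,\dots,g_{k-1}\}$ needs at least $cL\Delta/\varepsilon^2$ points to reach $\|g_k\|\le\varepsilon$.

By induction from (8) and (9), both $d_k$ and the range of $B_k-I$ lie in $\operatorname{span}\{g_0,\dots,g_k\}$. The lower bound therefore applies to *H-BFGS-CG*1 with any step sizes.

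## 6 Conclusions

With strong Wolfe steps, *H-BFGS-CG*1 attains the optimal order $\varepsilon^{-2}$ on functions that are bounded below and have a Lipschitz gradient. It needs neither convexity nor safeguards on the update. With backtracking, the same order holds for the convex objectives of Sect. 5, and for nonconvex ones if a curvature test triggers restarts. Theorem 4.1 shows that backtracking alone is not enough. On $C^1$ functions with a bounded level set, Theorem 3.1 treats all three hybrids under conditions (11) and (12), and neither condition can be omitted.

For general nonconvex objectives we prove $\liminf\|g_k\|=0$ and the bound (31), not convergence of the whole gradient sequence. We do not claim that the dependence of $K$ on $L$ is optimal, or that (31) holds under the one-sided Wolfe condition.

## References

1. Stanimirović, P.S., Ivanov, B., Djordjević, S., Brajević, I.: New hybrid conjugate gradient and Broyden–Fletcher–Goldfarb–Shanno conjugate gradient methods. J. Optim. Theory Appl. **178**, 860–884 (2018)
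2. Powell, M.J.D.: Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In: Nonlinear Programming, SIAM-AMS Proceedings, vol. 9, pp. 53–72 (1976)
3. Byrd, R.H., Nocedal, J.: A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM J. Numer. Anal. **26**, 727–739 (1989)
4. Ding, L., Jin, Q., Yang, J., Zhou, B.: On the complexity of the BFGS method for smooth convex optimization without strong convexity. arXiv:2608.16009 (2026)
5. Dai, Y.H.: Convergence properties of the BFGS algorithm. SIAM J. Optim. **13**, 693–701 (2002)
6. Mascarenhas, W.F.: The BFGS method with exact line searches fails for non-convex objective functions. Math. Program. **99**, 49–61 (2004)
7. Diao, R.: Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686 (2026)
8. Li, D.H., Fukushima, M.: On the global convergence of the BFGS method for nonconvex unconstrained optimization problems. SIAM J. Optim. **11**, 1054–1064 (2001)
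9. Gilbert, J.C., Nocedal, J.: Global convergence properties of conjugate gradient methods for optimization. SIAM J. Optim. **2**, 21–42 (1992)
10. Zhang, L., Zhou, W.: Two descent hybrid conjugate gradient methods for optimization. J. Comput. Appl. Math. **216**, 251–264 (2008)
11. Chan–Renous-Legoubin, R., Royer, C.W.: A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression. EURO J. Comput. Optim. **10**, 100044 (2022)
12. Neumaier, A., Kimiaei, M., Azmi, B.: Globally linearly convergent nonlinear conjugate gradients without Wolfe line search. Optimization Online (2022)
13. Ibrahim, M.A.H., Mamat, M., Leong, W.J.: The hybrid BFGS-CG method in solving unconstrained optimization problems. Abstr. Appl. Anal. **2014**, 507102 (2014)
14. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)
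15. Nesterov, Y.: Lectures on Convex Optimization, 2nd edn. Springer, Cham (2018)
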